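# The Limits of Isolation: Linear Regret in Repeated Auctions with Arbitrarily Impatient Buyers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much revenue reserve prices and random isolation can guarantee in repeated contextual second-price auctions whose buyers have discount factor $\eta$. Golrezaei, Jaillet and Liang gave a policy with a regret bound of $\widetilde{\mathcal O}(\sqrt T)$ for every $\eta<1$. We show that no policy has such a guarantee once buyers can react to each other's bids. There is an instance on which, for all small $\eta>0$, every policy has an exact correlated equilibrium with regret at least $\eta T$, even if the seller knows the instance. With three or more buyers this rate is tight: for smooth noise and binding reserves, a simple learning policy has regret $\mathcal O(\eta T)+o(T)$ in every equilibrium. With two buyers, the best rate among policies that respond to bids with a lag is $\Theta(\sqrt\eta\,T)$. Finally, for every $\eta\in(0,1)$, the policy of Golrezaei, Jaillet and Liang has a Nash equilibrium with regret at least $T/6$, even when bids are never published.

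## 1. Introduction

We study a seller who repeatedly auctions differentiated items to the same forward-looking buyers, as an advertising exchange does. The standard way to learn reserve prices in such a market relies on the buyers' impatience. If a bid affects prices only much later, a buyer gains little by distorting it, and a small immediate penalty keeps him truthful.

Golrezaei, Jaillet and Liang (2023), henceforth GJL, apply this idea to linear valuations with non-parametric noise. Their policy NPAC-S updates its estimates only between long phases. The immediate penalty comes from *isolation*: with a vanishing probability, one buyer is singled out and offered a random price. Their regret bound of $\widetilde{\mathcal O}(\sqrt T)$ is stated for any buyers who maximize discounted utility, with no equilibrium selection.

The seller can delay her own response to a bid, but a rival buyer can respond in the next period. We ask what regret is achievable when he may do so.

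A lower bound for all policies faces three obstacles.

1. The seller sees every bid, and can shield a buyer from retaliation by isolating him.
2. She can make threats of her own, which may earn her order $\eta$ per period *above* the benchmark.
3. The equilibrium must be exact, although the policy is an arbitrary function of the history.

**Main contribution.** Theorem 1 shows that for any number $N\ge2$ of buyers and all small $\eta$, every policy has an equilibrium with regret $\Omega(\eta T)$. In this equilibrium the rivals confine one buyer to a coarse menu of bids. A fixed-point argument adapts the menu to the policy, so that the seller loses revenue whether she tolerates the menu or fights it.

Theorem 3 matches this bound for $N\ge3$. It rests on a stability estimate for a single Vickrey auction, which shows that a third buyer can take the place of isolation. With two buyers and a policy that responds with a lag, the loss per period rises to $\Theta(\sqrt\eta)$ (Theorems 2 and 3). Proposition 2 gives an explicit equilibrium of NPAC-S with linear regret for every $\eta$. The guarantee of GJL therefore needs a further assumption, such as that buyers do not react to one another.

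**Related literature.** For one buyer, Amin et al. (2013) obtain sublinear regret for every $\eta<1$ and prove a lower bound of order $1/(1-\eta)$, which is linear in $T$ only for a very patient buyer. For several buyers, Golrezaei et al. (2021) and GJL use phased policies, and Kanoria and Nazerzadeh (2021) make truthful bidding an approximate equilibrium. Drutsa (2020) allows arbitrary beliefs about rivals. His valuations are fixed over time, so his policy can afford to isolate in every period. With random valuations the benchmark requires competition. To our knowledge, no lower bound linear in $T$ was known against all policies for a fixed small $\eta$.

Three older ideas enter our proofs. Enforcement by minmax threats over a finite horizon follows Benoît and Krishna (1987). Blume and Heidhues (2004) show that a Vickrey auction with an effective reserve has an essentially unique equilibrium when $N\ge3$, and that two bidders have further equilibria. Our Lemma 3 is a quantitative form of the first fact, and Theorem 2 builds on the second. Interleaved bid sets, and the quadratic loss from coarse bids, appear in Blumrosen et al. (2007). Appendix A discusses work on collusion.

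| Buyers | Policy | Discount factor | Regret | Reference |
|---|---|---|---|---|
| $1$ | Phased | any $\eta<1$ | sublinear | Amin et al. (2013) |
| $\ge2$, no mutual reaction | NPAC-S | any $\eta<1$ | $\widetilde{\mathcal O}(\sqrt T)$ | GJL |
| $2$ | NPAC-S | any $\eta\in(0,1)$ | $\ge T/6$ | Proposition 2 |
| $\ge2$ | every policy | small $\eta$ | $\Omega(\eta T)$ | Theorem 1 |
| $\ge3$ | Algorithm 1 | $\eta\le1/4$ | $\mathcal O(\eta T)+o(T)$ | Theorem 3 |
| $2$ | best lagged policy | small $\eta$ | $\Theta(\sqrt\eta\,T)$ | Theorems 2, 3 |

*Table 1. The last four rows refer to the equilibrium that is worst for the seller.*

## 2. Preliminaries

**Notation.** We write $\mathbb I\{\cdot\}$ for an indicator and $(a)_+=\max\{a,0\}$. The positive constants $c$ and $C$ depend only on the instance and may change between lines. Time indices are dropped when the period is clear. Except in Section 6, $0<\eta\le1/2$.

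**Buyer valuation model.** The public contexts $x_t\in\mathbb R^d$ are i.i.d., with compact support and a nonsingular second-moment matrix. Buyer $i$ privately observes
$$v_{i,t}=\langle\beta,x_t\rangle+\epsilon_{i,t}\in[0,v_{\max}].$$
The noise terms are i.i.d., centered and independent of the contexts. Their distribution $F$ has a density $f$ that is positive and Lipschitz on its support, a compact interval. These data and $N$ form an *instance*.

Given a context $x$, valuations range over an interval $[L,H]$, and the *virtual value* is
$$\varphi(v)=v-\frac{1-F(v-\langle\beta,x\rangle)}{f(v-\langle\beta,x\rangle)} .$$
The highest and second-highest valuations are $v^+$ and $v^-$.

**Repeated auctions with reserves and isolation.** Bids lie in $\mathcal B=\{0,\delta,2\delta,\dots,v_{\max}\}$, where the tick $\delta$ may be arbitrarily small. A finite bid set ensures that best responses to arbitrary policies exist.

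The seller commits to a *policy*. In period $t$ it draws reserves $r_t\in(\mathcal B\cup\{\infty\})^N$ from a lottery that depends on $x_t$ and on the *history* of earlier contexts, reserves and bids. Buyers bid without seeing the draw.

Buyer $i$ is *eligible* if $b_i\ge r_i$. The highest eligible bidder wins, with ties broken uniformly. If buyer $i$ wins, he pays his *critical price* $\theta_i$, the maximum of $r_i$ and the eligible rival bids. The reserves and bids are then published. Common reserves, personalized reserves and isolation ($r_j=\infty$ for all $j\ne i$) are special cases.

**Buyers' bidding behavior.** Buyers know the instance and the policy. Buyer $i$ maximizes
$$\mathbb E\sum_{t=1}^T\eta^{t-1}(v_{i,t}-\theta_{i,t})\,\mathbb I\{i\text{ wins in }t\}.$$
A *correlated equilibrium* is a Nash equilibrium of the game in which buyers also receive private signals at the start of each period (Forges 1986). The signals are drawn independently of the contexts, the noise and the seller's randomness. Buyers exchange neither messages nor money. Unless we specify Nash, "equilibrium" means correlated equilibrium.

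Along the path of any equilibrium, every buyer maximizes his discounted utility in every period, which is the behavior GJL assume. We do not require optimality off the path.

## 3. Benchmark and Seller's Regret

We keep the benchmark of GJL.

**Definition 1 (Benchmark and regret).** Let $\mathrm{REV}^\star$ be the expected revenue of one auction with truthful buyers and the best common reserve for each context. Given a policy and an equilibrium with expected revenue $\mathrm{rev}_t$ in period $t$, let
$$\mathrm{Regret}(T)=\sum_{t=1}^T(\mathrm{REV}^\star-\mathrm{rev}_t).$$
An instance has *binding reserves* if, for every context, every optimal reserve exceeds $L$.

By Myerson (1981), truthful bidding with a reserve $r\in[L,H]$ yields $\mathbb E[\varphi(v^+)\mathbb I\{v^+\ge r\}\mid x]$. If $\varphi$ is increasing, then $\mathrm{REV}^\star=\mathbb E(\varphi(v^+))_+$.

In an equilibrium, let $\mathrm{VS}_t$ be the expected virtual value of the winner in period $t$, counted as zero when there is no sale. The *deficit* is $D_t=\mathrm{REV}^\star-\mathrm{VS}_t$, which is nonnegative when $\varphi$ is increasing. Let $W_{i,t}$ be buyer $i$'s expected payoff from period $t$ on, discounted to period $t$. His *bidding loss* is
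$$\ell_i=(v_i-\theta_i)_+-(v_i-\theta_i)\,\mathbb I\{i\text{ wins}\}\ \ge0 .$$

**Proposition 1 (Revenue in equilibrium).** *For every policy and equilibrium, the following hold.*

*(i) Given a buyer's information, valuation and bid, his expected bidding loss is almost surely at most $\delta+2\eta v_{\max}$.*

*(ii) $W_{i,t}\ge\mathbb E[(v_{i,t}-\varphi(v_{i,t}))\,\mathbb I\{i\text{ wins in }t\}]$.*

*(iii) $\mathrm{rev}_t\ge \mathrm{VS}_t-\sum_i\mathbb E(L-\theta_{i,t})_+-2N\eta v_{\max}$.*

*(iv) $\mathrm{Regret}(T)\ge(1-\eta)\sum_tD_t-\eta T\,\mathbb E[v^+-v^-]$.*

The proof is in Appendix B. The last term in (iv) accounts for what the seller may extract by threatening worse terms later. A lower bound has to produce deficits that outweigh it.

## 4. Lower Bounds on Regret

We first describe a way to build equilibria against an arbitrary policy, and then apply it twice. In this section the contexts take finitely many values.

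**Equilibria with menus.** We work backwards in time. Suppose that for each history $h'$ of length $t$ we have chosen an equilibrium of the remaining game, with payoffs $W_i(h')$. Let $M_i(h')$ be the most that buyer $i$ can earn from $h'$ if his rivals always bid $v_{\max}$. Both quantities are zero when $t=T$.

Fix a history $h$ of length $t-1$, a context $x$, and distributions $\mu=(\mu_1,\dots,\mu_N)$ of independent bids. When buyer $i$ bids $b$ against $\mu_{-i}$, let:

- $q_i(b)$ be his probability of winning;
- $s_{i,b}(v)$ be his expected current payoff, which is affine in $v$ with slope $q_i(b)$;
- $w_i(b)$ and $m_i(b)$ be the expectations of $W_i(h')$ and $M_i(h')$.

A *menu* is a nonempty set $\mathcal A\subseteq\mathcal B$. It is *enforceable* for buyer $i$ if
$$s_{i,b}(v)+\eta m_i(b)\le\max_{b'\in\mathcal A}\{s_{i,b'}(v)+\eta w_i(b')\}\qquad\text{for all }b\notin\mathcal A,\ v\in[L,H].\tag{1}$$

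**Lemma 1 (Extending an equilibrium).** *Suppose that at each $(h,x)$ every buyer has a menu that is enforceable at $\mu$, that he bids a maximizer of the right side of (1), and that his bids then have distribution $\mu_i$. Buyer 1's menu may be selected by a signal that his rivals see only after the period. Then this play extends to an equilibrium from $h$. It is a Nash equilibrium if no signals are used now or later.*

**A lower bound for all policies.**

**Theorem 1.** *For every $N\ge2$ there are a number $\eta_0>0$ and an instance, with binding reserves and monotone hazard rate noise, with the following property. For every $\eta\le\eta_0$, every tick, every $T\ge2$ and every policy, some correlated equilibrium has*
$$\mathrm{Regret}(T)\ge\eta T .$$
*The policy may depend on the instance, on $\eta$ and on $T$.*

To see the idea, fix a small $\kappa>0$. Call a bid of buyer 1 *exposed* if
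$$w_1(b)>2\kappa\quad\text{and}\quad m_1(b)<\kappa .$$
After an exposed bid, retaliation would cost him at least $\kappa\eta$, so his rivals can forbid most such bids. After any other bid, either the seller may shield him or he expects little surplus next period. Both cases distort the next allocation, so we leave these bids on the menu.

Call a menu *sparse* if its exposed bids can be listed as $b_1,\dots,b_n$, with points $\tau_1<\dots<\tau_n$ in $[L,H]$, so that
$$\big(q_1(b_k)-q_1(b_{k-1})\big)(\tau_k-\tau_{k-1})\ge\kappa\eta\qquad(2\le k\le n).\tag{2}$$

**Lemma 2 (Sparse menus).** *For every policy and every $(h,x)$, the hypothesis of Lemma 1 can be met with a random sparse menu for buyer 1 and the full menu $\mathcal B$ for the others.*

A sparse menu has $\mathcal O(\eta^{-1/2})$ exposed bids, which causes a deficit of order $\eta$. The seller's possible gain in Proposition 1(iv) has the same order. To beat it we use noise with an exponential left tail. Each of many scales of the tail then adds a comparable deficit, while $\mathbb E[v^+-v^-]$ stays bounded.

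**A stronger bound for two buyers.** Call a period $t<T$ *quiet* if the lottery of period $t+1$ does not depend on the context, reserves or bids of period $t$. A policy is *lagged* if at least $T/2$ periods are quiet. In NPAC-S, all but $\mathcal O(\log\log T)$ periods are quiet.

**Theorem 2.** *Let $N=2$ and $v_{\max}=2$. Let the noise be uniform on $[-\frac12,\frac12]$, and let $\langle\beta,x\rangle\in[0.50,0.51]$. There are absolute constants $c,\eta_0>0$ such that, for $\eta\le\eta_0$ and $\delta\le\eta^2$, every lagged policy has a Nash equilibrium with*
$$\mathrm{Regret}(T)\ge c\sqrt\eta\,T .$$

Here one buyer rounds his bid up, and the other rounds down, on cells of length $a$. If the seller isolates with probability $p$, a buyer gains about $pa^2$ by refusing to round, and the rounding costs the seller about $a^2$. Her loss per period is thus about $p+\eta/p$, which is at least $\sqrt\eta$.

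**Remark 1.** The constants in Theorem 1 are poor: $\eta_0$ is not explicit and $v_{\max}$ is very large. Both theorems use published bids and threats that need not be credible, so they make no claim about subgame-perfect equilibria. For two buyers and policies that are not lagged, a gap between $\eta$ and $\sqrt\eta$ remains. The proofs are in Appendix C.

## 5. The Isolate-then-Commit Policy

The following policy matches both lower bounds without knowing $\beta$ or $F$. It uses the estimators of GJL.

**Algorithm 1 (Isolate-then-Commit, with parameter $p$).** Let $n=\lceil\sqrt T\rceil$.

1. In each of the first $2n$ periods, isolate a uniformly random buyer at a uniformly random price in $\mathcal B$.
2. Using the first $n$ periods only, regress the bids on the contexts to obtain $\widehat\beta$. Let $\widehat F$ be the empirical distribution of the residuals, and put $\widehat F^-=N\widehat F^{N-1}-(N-1)\widehat F^N$.
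3. In each period $t>2n$, isolate as in step 1 with probability $p$. Otherwise use the common reserve
$$\widehat r(x_t)\in\arg\max_{r\in\mathcal B}\ \int_0^r\widehat F^-(z-\langle\widehat\beta,x_t\rangle)\,dz-r\,\widehat F^N(r-\langle\widehat\beta,x_t\rangle).\tag{3}$$

**Theorem 3.** *Fix an instance with binding reserves and $\eta\le1/4$, and let $\delta\le1/T$. Run Algorithm 1 with $p=0$ if $N\ge3$, and with $p=\sqrt\eta$ if $N=2$. Uniformly over correlated equilibria,*
$$\mathrm{Regret}(T)\le\begin{cases}C\eta T+o(T),&N\ge3,\\ C\sqrt\eta\,T+o(T),&N=2,\end{cases}$$
*where $C$ does not depend on $\eta$.*

The instances of Theorems 1 and 2 have binding reserves, and Algorithm 1 is lagged. Hence Theorem 1 is tight for $N\ge3$, and Theorem 2 is tight.

The key step concerns a single auction. It explains why no isolation is needed after learning when there are three buyers.

**Lemma 3 (Stability of the Vickrey auction).** *Fix a context, $\gamma>0$, a common reserve $r\in[L+\gamma,H)$, and arbitrary bid functions $b_i(v_i)$. Let a tilde denote projection onto $[r,H]$, and put*
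$$\Lambda=\sum_i\mathbb E\,\ell_i,\qquad \Delta=\sum_i\mathbb E(\tilde b_i-\tilde v_i)^2 .$$
*The following hold with a constant $C$ that depends only on the instance and $\gamma$.*

*(a) If $N\ge3$, then $\Delta\le C\Lambda$.*

*(b) For $N\ge2$, the expected virtual value of the winner falls short of its value under truthful bidding by at most $C(\Delta+\Lambda)+|\varphi(r)|$.*

Both proofs are in Appendix D.

## 6. Case Study: NPAC-S

For NPAC-S itself, linear regret requires neither a small discount factor nor published bids. We take the policy as GJL define it, with real bids in $[0,1]$. Phase $k$ has length $T^{1-2^{-k}}$, and the isolation probability is the reciprocal of that length. Without isolation, the reserve maximizes the objective in (3) over $[0,1]$, estimated from the previous phase. We select the smallest maximizer.

**Proposition 2.** *Let $\eta\in(0,1)$, $N=2$ and $x_t\equiv1$, and let valuations be uniform on $[1-\sigma,1]$ with $\sigma=\eta^2/400$. Suppose that after each period a buyer learns only the reserve, whether isolation occurred, and his own allocation and payment. For all large $T$, NPAC-S has a Nash equilibrium with $\mathrm{Regret}(T)\ge T/6$.*

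In this equilibrium the buyers take turns bidding $0.8$, and the winner checks his rival's compliance from the price he pays. The proof is in Appendix E.

**Remark 2.** Lemma 1 of GJL bounds the number of significantly corrupted bids in a phase by $\mathcal O(\log T)$. Here each buyer corrupts about half of his bids. The proof of that lemma assumes that a corrupted bid can pay off only in later phases, whereas here the rival repays it in the next period. A constant context has zero covariance, but the analysis of GJL uses only that the second-moment matrix is nonsingular. Theorems 1 and 2 allow nonsingular covariance.

# Appendices

Appendix A covers further related work. Appendices B to E contain the proofs for Sections 3 to 6, and Appendix F contains two auxiliary lemmas.

## A. Extended Literature Review

The vulnerability of second-price auctions to bidding rings goes back at least to Robinson (1985). Aoyagi (2003) and Skrzypacz and Hopenhayn (2004) study collusion when a fixed auction is repeated. The bid rotation in Proposition 2 is the classical scheme, adapted to survive isolation, re-estimation and a finite horizon.

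Several papers let the auctioneer respond. Thomas (2001) and Zhang (2022) choose a reserve against given classes of collusive agreements. Chassang and Ortner (2019) show that constraints on bids can weaken a cartel by limiting its punishments, which is also how isolation acts here. Larionov (2023) constructs equilibria in which a seller extracts the full surplus from colluding buyers as they become patient. Theorem 1 concerns impatient buyers, and it covers every history-dependent policy. The impossibility result of Yang et al. (2026) concerns the regret of budget- or ROI-constrained bidders rather than that of the seller.

## B. Appendix for Section 3: Proof of Proposition 1

Fix $i$ and $t$. Condition on everything buyer $i$ knows in period $t$ before he sees $\epsilon_{i,t}$, including $x_t$. For a bid $b$, let $q(b)$ be his probability of winning, $\mathrm{pay}(b)$ his expected payment, and $g(b)$ his optimal expected payoff from period $t+1$ on.

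None of these depends on $\epsilon_{i,t}$, which is independent of all other randomness and reaches the other players only through the bid. He can always bid zero, so $0\le g\le 2v_{\max}$. Almost surely his later play attains $g$ and his bid attains
$$U(v)=\max_b\{vq(b)-\mathrm{pay}(b)+\eta g(b)\}.$$
A bid within $\delta$ of $v$ has bidding loss at most $\delta$, and $\eta g$ varies by at most $2\eta v_{\max}$. This proves (i).

The function $U$ is convex, and for almost every $v$ its derivative is the winning probability of the chosen bid. Integration by parts gives
$$W_{i,t}=\mathbb E\,U(L)+\mathbb E[(v_i-\varphi(v_i))\mathbb I\{i\text{ wins}\}].\tag{4}$$
Bidding zero shows that $U(L)\ge0$, which proves (ii).

Put $W_t=\sum_iW_{i,t}$ and $W_{T+1}=0$. The buyers' total expected payoff in period $t$ is $W_t-\eta W_{t+1}$. Subtracting it from the expected value of the winner and using (4) gives
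$$\mathrm{rev}_t=\mathrm{VS}_t+\eta W_{t+1}-\sum_i\mathbb E\,U_i(L).\tag{5}$$
Part (iii) follows, since $\mathbb E\,U_i(L)\le\mathbb E(L-\theta_i)_++2\eta v_{\max}$.

For (iv), put $S=\sum_{t\ge2}W_t$. By (5), $\mathrm{Regret}(T)\ge\sum_tD_t-\eta S$. Since $\mathrm{REV}^\star\ge\mathbb E v^-$, we also have
$$(1-\eta)S\le\sum_t(W_t-\eta W_{t+1})\le\sum_t(\mathbb Ev^+-\mathrm{rev}_t)\le T\,\mathbb E[v^+-v^-]+\mathrm{Regret}(T).$$
Eliminating $S$ proves (iv). ∎

## C. Appendix for Section 4: Proofs of Theorems 1 and 2

In a given period, let $Q$ be buyer 1's probability of winning, given his information, valuation and bid. Let $Q^\star$ be his probability of winning in the benchmark auction, given the context and his valuation. Lemma 4 in Appendix F shows that $D_t\ge\mathbb E\psi$, where $\psi\ge0$ measures the discrepancy between $Q$ and $Q^\star$.

A buyer earns nothing positive against an eligible rival bid of $v_{\max}$. Hence
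$$M_i(h')\le v_{\max}\,\mathbb P(r_{j,t+1}=\infty\mid h')+2\eta v_{\max}\qquad\text{for any }j\ne i.\tag{6}$$

### C.1. Proof of Theorem 1

We (i) define the instance, (ii) show that small deficits force buyer 1 to use exposed bids, (iii) show that exposed bids from a sparse menu cause a large deficit, and (iv) sum over periods.

**(i) The instance.** Put $K=10^8N^2$ and $\kappa=1/(100N^2)$. Let $v_i=y+z_i$, where $z_i\in[0,3K]$ has density proportional to $e^z$, and $y$ takes finitely many values in $[e^{2K},e^{2K}+1]$. This is an instance with $d=1$, $\beta=1$, $x=y+\mathbb Ez$ and $v_{\max}=e^{2K}+3K+1$. Its density is log-concave, so the hazard rate is monotone.

We regard $F$, $f$ and $\varphi$ as functions of $z$, and put $G=F^{N-1}$. Then $\varphi(z)=y+z+1-e^{3K-z}$, and
$$f(z)\ge e^{z-3K},\qquad\varphi'(z)\ge e^{3K-z},\qquad N-1\le (\log G)'(z)\le2(N-1)\ \text{ for }z\ge1 .\tag{7}$$
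Since $\varphi(0)<0<\varphi(K)$, reserves are binding and $Q^\star=G(z)$ for $z\ge K$. Moreover $\mathbb E[v^+-v^-]\le2\,\mathbb E[3K-z]\le2$.

For $0\le s\le1/N$ we have $1-F(3K-s)\ge s/2$ and $G(3K-s)\ge e^{-2}$. Therefore
$$\mathbb E[(v_1-\varphi)Q^\star]\ge\int_{3K-1/N}^{3K}(1-F)\,G\,dz\ge\frac1{4e^2N^2}>3\kappa.\tag{8}$$

Given a policy, apply Lemmas 1 and 2 backwards from period $T$ to obtain an equilibrium. We claim that for small $\eta$,
$$D_t+D_{t+1}\ge18\eta\qquad\text{for every }t<T.\tag{9}$$
Suppose that (9) fails at some $t$. Below, $o(1)$ denotes a quantity that tends to zero with $\eta$, uniformly in the policy, $\delta$, $t$ and $T$.

**(ii) Buyer 1's bid is usually exposed.** For each $\gamma>0$, the function $\psi$ is continuous and positive on the compact set of triples $(y,z,Q)$ with $|\varphi|\ge\gamma$ and $|Q-Q^\star|\ge\gamma$. Also $\mathbb P(|\varphi|<\gamma)\to0$ as $\gamma\to0$. Since $\mathbb E\psi\le18\eta$ in both periods,
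$$\mathbb E|Q-Q^\star|=o(1)\qquad\text{in periods }t\text{ and }t+1.\tag{10}$$

Apply Proposition 1(ii) to the equilibrium from $h'$. With (8) and $0\le v_1-\varphi\le e^{3K}$, it gives
$$W_1(h')\ge3\kappa-e^{3K}\,\mathbb E\big[|Q-Q^\star|\ \big|\ h'\big],$$
where $Q$ and $Q^\star$ refer to period $t+1$. On the equilibrium path, $w_1(b_{1,t})$ is the conditional expectation of $W_1(h')$ given $(h,x_t,b_{1,t})$. By (10) and Markov's inequality, $\mathbb P(w_1(b_{1,t})\le2\kappa)=o(1)$.

Given the context, the reserves are independent of the current noise. If buyer 2 is excluded, the conditional deficit is at least
$$\min_y\mathbb E\Big(\varphi(z_2)-\max_{j\ne2}(\varphi(z_j))_+\Big)_+>0 .$$
Hence $\mathbb P(r_{2,t+1}=\infty)\le CD_{t+1}$. By (6), $\mathbb E\,m_1(b_{1,t})=o(1)$, and $m_1\ge0$. So $b_{1,t}$ is exposed with probability $1-o(1)$.

**(iii) Exposed bids cause a deficit.** In period $t$, write $z=z_1$ and $\zeta=G^{-1}(Q)$. Call buyer 1 *aligned* if $z\ge2K$, his bid is exposed, and $|\zeta-z|\le1/(2N)$. By step (ii), (10) and the uniform continuity of $G^{-1}$,
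$$\mathbb P(z\ge2K\text{ and he is not aligned})=o(1).$$

Condition on the history, the context and the menu. List the exposed bids on the menu whose winning probability is at least $G(K)$. Let $q_1<\dots<q_n$ be these probabilities, and put $\zeta_k=G^{-1}(q_k)$. An aligned buyer uses one of these bids.

Let $\omega_k(z)\in[0,1]$ be the probability that type $z$ uses the $k$th bid and is aligned. Put $\lambda_k=\int\omega_k\,dz$ and $\lambda=\sum_k\lambda_k$. Since $f\ge e^{-K}$ on $[2K,3K]$,
$$\mathbb E\lambda=K-o(1)\ge K/2.\tag{11}$$

Consider an aligned type that uses the $k$th bid. For $s$ between $z$ and $\zeta_k$, (7) gives $f(z)\varphi'(s)\ge1/e$ and $G'(s)\ge(N-1)q_k/e$. A change of variables in the definition of $\psi$ yields
$$f(z)\,\psi=f(z)\int_z^{\zeta_k}(\varphi(s)-\varphi(z))\,G'(s)\,ds\ge\frac{(N-1)q_k}{2e^2}(z-\zeta_k)^2 .$$
Since $0\le\omega_k\le1$, we have $\int\omega_k(z)(z-\zeta_k)^2dz\ge\lambda_k^3/12$. The conditional expectation of $\psi$ is thus at least
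$$\frac{N-1}{180}\sum_kq_k\lambda_k^3.\tag{12}$$

Property (2) passes to sublists, so it holds for our list. For $k\ge2$ it gives
$$q_k^{-1/2}\le(\kappa\eta)^{-1/2}(\tau_k-\tau_{k-1})^{1/2}\Big(\frac{q_k-q_{k-1}}{q_k}\Big)^{1/2}.$$
The increments of $\tau$ sum to at most $3K$. By (7),
$$\sum_{k\ge2}\frac{q_k-q_{k-1}}{q_k}\le\log\frac1{G(K)}\le4K(N-1).$$
For small $\eta$, the Cauchy–Schwarz inequality now gives
$$\sum_kq_k^{-1/2}\le G(K)^{-1/2}+K\sqrt{\frac{12(N-1)}{\kappa\eta}}\le4K\sqrt{\frac{N-1}{\kappa\eta}} .$$

By Hölder's inequality, $\lambda^3\le\big(\sum_kq_k\lambda_k^3\big)\big(\sum_kq_k^{-1/2}\big)^2$. So (12) is at least $\kappa\eta\lambda^3/(2880K^2)$. Jensen's inequality and (11) give
$$D_t\ge\frac{\kappa K}{23040}\,\eta>18\eta .$$
This contradiction proves (9).

**(iv) Summing over periods.** By (9), $\sum_tD_t\ge18\eta\lfloor T/2\rfloor\ge6\eta T$. Proposition 1(iv) gives $\mathrm{Regret}(T)\ge3\eta T-2\eta T=\eta T$. ∎

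### C.2. Proof of Lemma 1

If every bid lies in its menu, the buyers continue with the chosen equilibrium from $h'$. If one buyer leaves his menu, his rivals see this after the period and bid $v_{\max}$ from then on.

Each buyer faces the bid distributions $\mu_{-i}$, whatever his own signal and valuation. A bid $b'$ in his menu earns at most $s_{i,b'}(v)+\eta w_i(b')$, with equality if he conforms later. A bid $b$ outside it earns at most $s_{i,b}(v)+\eta m_i(b)$. By (1), the prescribed play is optimal. ∎

### C.3. Proof of Lemma 2

We drop buyer 1's index. Call a menu *admissible at $\mu$* if it is enforceable and sparse.

*An admissible menu exists at every $\mu$.* If no bid is exposed, take $\mathcal B$. Otherwise let $S(v)$ be the maximum of $s_b(v)$ over exposed bids. Start from $\tau_1=L$. Given $\tau_k$, choose an exposed bid $b_k$ that attains $S(\tau_k)$. Let $\tau_{k+1}$ be the first point of $(\tau_k,H]$ at which $S-s_{b_k}=\kappa\eta$, and stop if there is none.

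The affine function $s_{b_{k+1}}-s_{b_k}$ is at most $0$ at $\tau_k$ and equals $\kappa\eta$ at $\tau_{k+1}$. This gives (2). In particular the slopes increase strictly, so the procedure stops.

Let $\mathcal A$ consist of the bids $b_k$ and all bids that are not exposed. It is sparse. For each $v$ there is a $k$ with $s_{b_k}(v)\ge S(v)-\kappa\eta$. Every omitted bid $b$ is exposed, so
$$s_b(v)+\eta m(b)\le S(v)+\kappa\eta\le s_{b_k}(v)+2\kappa\eta\le s_{b_k}(v)+\eta w(b_k).$$
Thus $\mathcal A$ is enforceable.

*For a fixed menu, admissibility is closed in $\mu$.* The quantities $q,s,w,m$ are continuous in $\mu$, so (1) is a closed condition. Suppose that $\mathcal A$ is sparse along a sequence converging to $\mu$. Pass to a subsequence on which the list of exposed bids is constant and the points $\tau_k$ converge. Then (2) holds for this list in the limit. Exposure is defined by strict inequalities, so the bids of $\mathcal A$ exposed at $\mu$ form a sublist. A sublist inherits (2), because deleting entries only increases both factors.

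*The fixed point.* Let $\Gamma_i(\mathcal A,\mu)$ be the set of bid distributions generated by optimal choices from $\mathcal A$, as in Lemma 5. Consider
$$\mu\ \longmapsto\ \operatorname{conv}\Big(\bigcup_{\mathcal A\text{ admissible at }\mu}\Gamma_1(\mathcal A,\mu)\Big)\times\prod_{j\ge2}\Gamma_j(\mathcal B,\mu).$$
Its values are nonempty and convex. Its graph is closed, by Lemma 5, the previous paragraph and the finiteness of the set of menus. Kakutani's theorem gives a fixed point. There $\mu_1$ is a mixture of distributions generated by admissible menus, and buyer 1's signal selects a menu with the mixture weights. ∎

### C.4. Proof of Theorem 2

Write $v_i=y+z_i$, with $y\in[0,0.01]$ and $z_i$ uniform on $[0,1]$. Then $\varphi(v)=2v-1-y$. Put $\kappa=10^{-3}$ and take $\eta$ small.

Call a reserve vector *central* if both entries lie in $[0.4,0.6]$. Let $\rho(h,x)$ be the probability of a non-central draw, and let $\bar\rho(h)$ be its average over the context. Let $D(h,x)$ be the deficit conditional on $(h,x)$.

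**(i) Non-central reserves are costly.** In any equilibrium from $h$,
$$\rho(h,x)\le C\,(D(h,x)+\eta).\tag{13}$$
To see this, let $j$ be the rival of $i$.

- Suppose that $r_i>0.6$, $v_i\in[0.55,0.58]$ and $v_j<0.3$. If $i$ wins, then $\ell_i\ge0.02$. Otherwise at least $0.09$ of virtual value is lost.
- Suppose that $r_i<0.4$, $v_i\in[0.42,0.48]$ and $v_j<0.3$. A sale loses at least $0.04$ of virtual value. Without a sale, $\ell_i\ge0.02$.

In each case the condition on valuations has probability at least $c$, independently of the draw. Proposition 1(i) now gives (13).

**(ii) Central reserves permit retaliation.** If $\bar\rho(h')\le\kappa/4$, then for both buyers and any equilibrium from $h'$,
$$M_i(h')\le\kappa,\qquad W_i(h')\ge2\kappa.\tag{14}$$
The first bound follows from (6).

For the second, the draw is central and both valuations are below $0.3$ with probability at least $0.08$. A sale on this event causes a bidding loss of at least $0.1$, so such sales have probability at most $C\eta$. Hence with probability at least $0.05$ the draw is central and nobody is eligible. In particular $\mathbb P(\theta_i\le0.6)\ge0.05$.

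Now $\theta_i$ is independent of $z_i$. By bidding within $\delta$ of his valuation once, and zero afterwards, buyer $i$ earns at least $0.05\,\mathbb E(z_i-0.6)_+-\delta\ge2\kappa$.

**(iii) The equilibrium.** Let $a\in[\eta^{1/4},2\eta^{1/4}]$ be a multiple of $\delta$. Choose at least $1/(20a)$ *cells* $[\alpha,\alpha+a]\subset[0.7,0.9]$, with endpoints in $\mathcal B$ and at distance at least $a$ from each other.

Call a history $h$ of length $t-1$ *favorable* if $t$ is quiet and $\bar\rho(h')\le\kappa/4$. When $t$ is quiet, $\bar\rho(h')$ is the same for all successors $h'$ of $h$, so this is well defined. A cell is *active* at $(h,x)$ if $h$ is favorable and the probability that some reserve falls in the cell is at most $\kappa\eta/a$.

Within each active cell, buyer 1's menu contains only $\alpha+a$, and buyer 2's contains only $\alpha$. Both menus contain all bids outside the active cells. By Lemma 5 and Kakutani's theorem, some $\mu$ is generated by optimal choices from these menus.

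We check that the menus are enforceable at $\mu$. If no cell is active there is nothing to prove. Otherwise every type has a permitted bid with expected bidding loss at most $\kappa\eta$:

- A type outside the active cells has a permitted bid within $\delta\le\kappa\eta$ of his valuation.
- If $v_1$ lies in an active cell, the bid $\alpha+a$ incurs a loss only when $\theta_1\in(\alpha,\alpha+a]$. Buyer 2 never bids there, so a reserve must lie in the cell. The loss is then at most $a$.
- The same holds for buyer 2, with the bid $\alpha$ and the interval $[\alpha,\alpha+a)$.

Together with (14), this gives (1). Applying Lemma 1 backwards from period $T$ yields a Nash equilibrium.

**(iv) The deficit.** Fix an active cell at $(h,x)$ and put $Q_0=\mathbb P(\theta_1\le\alpha\mid h,x)$. Let $v_1$ lie in the middle third of the cell. Buyer 1's bidding loss is at least $a/3$ if he loses when $\theta_1\le\alpha$, or if he wins when $\theta_1>\alpha+a$. Also $\theta_1\in(\alpha,\alpha+a]$ has probability at most $\kappa\eta/a$. Proposition 1(i) therefore gives
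$$|Q-Q_0|\le C\eta/a\le Ca^3 .$$

On the other hand, $Q^\star=v_1-y$ increases with slope one across the cell. In the notation of Lemma 4, $\Phi(s)=(2s-1+y)_+$ and $\varphi(v_1)\ge0.39$. Hence $|\Phi(s)-\varphi(v_1)|\ge0.39|s-Q^\star|$, and $\psi\ge0.19(Q-Q^\star)^2$. Each active cell thus contributes at least $ca^3$ to $D(h,x)$.

Now let $t$ be quiet. There are three cases.

- If $h$ is not favorable, then by (13) the conditional deficit in period $t+1$ is at least $c$.
- If $\rho(h,x)>\kappa\eta/(80a^2)$, then (13) gives $D(h,x)\ge c\sqrt\eta$.
- Otherwise at most $2\rho(h,x)a/(\kappa\eta)\le1/(40a)$ cells are inactive. At least $1/(40a)$ are active, so $D(h,x)\ge ca^2\ge c\sqrt\eta$.

Thus $D_t+D_{t+1}\ge c\sqrt\eta$ for every quiet $t$, and $\sum_tD_t\ge c\sqrt\eta\,T/4$. Since $\mathbb E[v^+-v^-]=1/3$, Proposition 1(iv) completes the proof for small $\eta$. ∎

## D. Appendix for Section 5: Proof of Theorem 3

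Here $o(1)$ refers to $T\to\infty$ and is uniform over equilibria.

**(i) The early bids are nearly truthful.** Let $\ell^{\rm iso}(v,b)$ be a buyer's expected bidding loss under the lottery of step 1. At least $|b-v|/(2\delta)-1$ grid prices lie strictly between $b$ and $(b+v)/2$. He is offered each with probability at least $\delta/(2Nv_{\max})$, and each causes a loss of at least $|b-v|/2$. Hence
$$(b-v)^2\le8Nv_{\max}\,\ell^{\rm iso}(v,b)+2\delta v_{\max}.\tag{15}$$

Up to period $2n$, a buyer's critical prices do not depend on anyone's bids. In a period $t\le n$, he could bid within $\delta$ of his valuation until period $2n$, and zero afterwards. Comparison with this strategy shows that almost surely $\ell^{\rm iso}\le2\delta+2v_{\max}\eta^n$. By (15), all bids in the first $n$ periods are within $o(1)$ of the valuations.

**(ii) The reserve is nearly optimal.** By step (i) and the law of large numbers, $\widehat\beta\to\beta$ in probability. Every residual is then within $o(1)$ of its noise term. The Glivenko–Cantelli theorem and the continuity of $F$ give $\sup|\widehat F-F|\to0$ in probability.

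The objective in (3) therefore converges, uniformly in $(x,r)$, to the same expression with $(\beta,F)$. By Proposition 1 of GJL, that expression equals the truthful revenue up to a term that does not depend on $r$.

The pairs $(x,r)$ with $r$ optimal for $x$ form a compact set, and $(x,\widehat r(x))$ approaches this set uniformly in $x$. On the set we have $L<r<H$, and the first-order condition gives $\varphi(r)=0$. So there is a $\gamma>0$, depending only on the instance, such that with probability $1-o(1)$ the following hold for all $x$:

- $L+\gamma\le\widehat r(x)<H$;
- $|\varphi(\widehat r(x))|=o(1)$;
- the truthful revenue of $\widehat r(x)$ is within $o(1)$ of the optimum.

The complementary event contributes $o(1)$ per period to every quantity below.

**(iii) The remaining periods.** Fix $t>2n$. Condition on the past, the context, all signals and the buyers' private randomization. Each bid is then a function of the bidder's own valuation, so Lemma 3 applies to the auction without isolation. By part (b),
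$$\mathrm{VS}_t\ge \mathrm{REV}^\star-C\,(p+\mathbb E\Delta+\mathbb E\Lambda)-o(1).$$
Proposition 1(i) and $p\le1/2$ give $\mathbb E\Lambda\le C\eta+o(1)$.

If $N\ge3$, Lemma 3(a) gives $\mathbb E\Delta\le C\eta+o(1)$. If $N=2$, Proposition 1(i) gives $p\,\mathbb E\ell^{\rm iso}\le\delta+2\eta v_{\max}$, and (15) yields $\mathbb E\Delta\le C\sqrt\eta+o(1)$.

Without isolation, $\theta_i\ge\widehat r(x_t)>L$. Hence $\mathbb E(L-\theta_i)_+\le pv_{\max}+o(1)$. By Proposition 1(iii), the regret in period $t$ is at most $C\eta+o(1)$ if $N\ge3$, and at most $C\sqrt\eta+o(1)$ if $N=2$. The first $2n$ periods add $\mathcal O(\sqrt T)$. ∎

### D.1. Proof of Lemma 3

Let $0<c_0\le f\le c_1$ on the support, and put $a_i=|\tilde b_i-\tilde v_i|$.

**Part (a).** Let $\pi_0=\mathbb P(v_i\le L+\gamma/2)\ge c_0\gamma/2$. Suppose first that $\mathbb P(b_k<r)<\pi_0/2$ for some $k$. Then with probability at least $\pi_0^N/2$ the item is sold although all valuations are at most $r-\gamma/2$. So $\Lambda\ge c$, and the claim follows from $\Delta\le Nv_{\max}^2$. We may thus assume that $\mathbb P(b_k<r)\ge\pi_0/2$ for all $k$.

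Let $\Lambda_{ij}(v_i,v_j)$ be the total bidding loss of $i$ and $j$, averaged over tie-breaking, in the auction with reserve $r$ and only these two bidders. This is their actual loss when all the others bid below $r$. By independence,
$$\mathbb E\Lambda_{ij}\le(2/\pi_0)^{N-2}\Lambda.\tag{16}$$

Fix $v_1$ and write $a=a_1$. We claim that
$$c\,a^2\le\mathbb E[\Lambda_{12}+\Lambda_{13}\mid v_1]+\mathbb P\big(|v_1-v_2|\le10\Lambda_{23}\ \big|\ v_1\big).\tag{17}$$
We may assume $a>0$. If $v_1<r-a$, then $b_1>r$, and $\Lambda_{12}\ge a$ whenever $b_2<r$. This gives (17) because $a\le v_{\max}$.

So assume $v_1\ge r-a$. Let $[\alpha,\alpha+a]\subseteq[r,H]$ be the interval between $\tilde v_1$ and $\tilde b_1$, and let $I=[\alpha+2a/5,\alpha+3a/5]$. We classify a buyer $j\in\{2,3\}$ with $v_j\in I$ as a *follower* or an *opposer*.

*Overbidding: $v_1\le\alpha$ and $b_1\ge\alpha+a$.* Here $j$ follows if $b_j\ge\alpha+a/5$, and opposes otherwise.

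- Between buyer 1 and a follower, the winner pays at least $a/5$ above his valuation.
- Between two opposers, one does not win, although his critical price is at least $a/5$ below his valuation.

*Underbidding: $v_1=\alpha+a$ and $b_1\le\alpha$.* Here $j$ follows if $b_j\le\alpha+4a/5$, and opposes otherwise.

- Between buyer 1 and a follower, one does not win, although his critical price is at least $a/5$ below his valuation.
- Between two opposers, the winner pays at least $a/5$ above his valuation.

In both cases a follower $j$ gives $\Lambda_{1j}\ge a/5$. Two opposers give $\Lambda_{23}\ge a/5$, and hence $|v_1-v_2|\le2a\le10\Lambda_{23}$.

Each $v_j$ lies in $I$ with probability at least $c_0a/5$. Either some $j$ follows with probability at least $c_0a/10$, or both oppose with probability at least $(c_0a/10)^2$. Either alternative proves (17).

Now average (17) over $v_1$. Since $v_1$ is independent of $(v_2,v_3)$ and has density at most $c_1$, the last term averages to at most $20c_1\mathbb E\Lambda_{23}$. By (16), $\mathbb Ea_1^2\le C\Lambda$. The same argument applies to every buyer.

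**Part (b).** Let $v^w$ be the winner's valuation, with $v^w=r$ if there is no sale, and let $v^\star=\max\{r,v^+\}$. The realized virtual value is $\varphi(v^w)-\varphi(r)\mathbb I\{\text{no sale}\}$. Under truthful bidding it is $\varphi(v^\star)-\varphi(r)\mathbb I\{v^+<r\}$. Since $\varphi$ is Lipschitz, it suffices to show that $\mathbb E[v^\star-v^w]\le C(\Delta+\Lambda)$.

Let $j$ have the highest valuation. If there is no sale, then $v^\star-v^w\le\ell_j$. If $i$ wins and either $i=j$ or $v_j\le r$, then $v^\star-v^w=(r-v_i)_+\le\ell_i$.

In the remaining case $\tilde b_j\le\tilde b_i$, so
$$v_j=\tilde v_j\le\tilde v_i+a_i+a_j\le v_i+\ell_i+a_i+a_j .$$
Then $v_j-v_i$ is at most $2\ell_i$ or at most $4\max\{a_i,a_j\}$. In all cases,
$$v^\star-v^w\le2\sum_k\ell_k+\sum_{k\ne k'}4a_k\,\mathbb I\{|v_k-v_{k'}|\le4a_k\}.$$
The expectation of the right side is at most $2\Lambda+32Nc_1\Delta$. ∎

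## E. Appendix for Section 6: Proof of Proposition 2

Put $L=1-\sigma$ and $a=\eta\sigma/8$. The isolation probability is $\mathcal O(T^{-1/2})$ in every period.

**(i) The strategies.** The buyers follow this plan.

- In periods $t\le T-2$ they alternate roles. One bids truthfully, and the other *yields* by bidding $0.8$. Buyer 1 yields in period $T-2$.
- In period $T-1$, buyer 1 bids truthfully. Buyer 2 chooses from $\{0.8\}\cup[L+a,1]$ a bid that maximizes his current expected payoff when the common reserve is zero.
- In period $T$, both bid truthfully.

A buyer is *triggered* if, in a period without isolation, he observes a positive reserve or an outcome that is impossible under the plan. A triggered buyer bids $1$ forever.

**(ii) The common reserve stays at zero.** In the first phase NPAC-S sets its estimated distributions to zero, so the objective vanishes and the reserve is zero.

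In a later phase, let $\widehat G$ be the empirical distribution of the previous phase's bids. Since $x_t\equiv1$, the objective is
$$\int_0^r(2\widehat G-\widehat G^2)\,dz-r\,\widehat G(r)^2 .$$
Under the plan, $\widehat G=0$ below $0.8$, and $\widehat G(0.8)\ge0.49$ for large $T$. The objective is therefore zero on $[0,0.8)$. On $[0.8,1]$ it is at most $r-0.8-0.24r<0$. The smallest maximizer is zero.

Thus $\mathrm{rev}_t\le0.8+o(1)$ for $t\le T-2$, while $\mathrm{REV}^\star\ge1-\sigma$. The regret exceeds $T/6$ for large $T$.

**(iii) The plan is an equilibrium.** Let $V_{i,t}$ be buyer $i$'s payoff from period $t$ on under the plan. All expected current payoffs under the plan are nonnegative. The following bounds hold up to $o(1)$.

- A buyer who yields in a period $t\le T-3$ wins the next item at price $0.8$. So $V_{i,t+1}\ge0.19$.
- In period $T-1$, a bid $L+e$ with $e\ge a$ earns type $L+s$ of buyer 2 the amount $e(s-e/2)/\sigma$. This is at most $-a^2/(4\sigma)$ when $s\le a/4$, so these types bid $0.8$. They have probability $\eta/32$, and hence $V_{1,T-1}\ge0.19\,\eta/32$.
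- In the last period, $V_{i,T}=\sigma/6$.

In particular, every $V_{i,t}$ with $t\le T$ is bounded below by a positive constant that depends only on $\eta$. Against a triggered rival a buyer profits only in isolation periods, so he earns $o(1)$.

We show by backward induction that buyer $i$ can earn at most $V_{i,t}$ from any history at which his rival is not triggered, even if he knows the whole history. With any reserve, his current payoff is at most that of truthful bidding with common reserve zero. So the inductive step is immediate when the plan has him bid truthfully. It is also immediate when the reserve is zero and he makes a bid that the plan permits.

In the remaining cases he makes a forbidden bid or the reserve is positive. We compare his current gain over the plan with his expected future loss, again up to $o(1)$.

| Buyer and period | Gain at most | Probability of a trigger | Loss at least |
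|---|---|---|---|
| Yielding buyer, $t\le T-3$ | $\sigma$ | $1$ | $0.19\,\eta$ |
| Buyer 1, $t=T-2$ | $\sigma$ | $1$ | $0.19\,\eta^2/32$ |
| Buyer 2, $t=T-1$ | $a^2/(2\sigma)=\eta^2\sigma/128$ | at least $1/2$ | $\eta\sigma/12$ |

In the first two rows, the rival sees a positive reserve, loses the item, or pays a price other than $0.8$. In the last row, types above $L+a$ are allowed to bid truthfully, and lower types earn at most $a^2/(2\sigma)$ with any bid. With a zero reserve, a forbidden bid becomes buyer 1's price whenever $v_1\ge L+a$.

Since $\sigma=\eta^2/400$, the loss strictly exceeds the gain in every row. This completes the induction for large $T$. ∎

## F. Supplementary Lemmas

**Lemma 4 (Deficit from one buyer's allocation).** *Suppose that $\varphi$ is increasing. Given the context, let $\Phi$ be the quantile function of $Y=\max\{0,\varphi(v_2),\dots,\varphi(v_N)\}$, so that $Q^\star=\mathbb P(Y<\varphi(v_1)\mid x,v_1)$. Then*
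$$D_t\ge\mathbb E\psi,\qquad\text{where}\quad\psi=\int_{Q^\star}^{Q}\big(\Phi(s)-\varphi(v_1)\big)\,ds\ \ge0 .$$
*The same bound holds conditionally on the history and the context.*

*Proof.* Condition on buyer 1's information, valuation and bid. This does not change the law of $Y$ given the context. The realized virtual value is at most $Y+(\varphi(v_1)-Y)\mathbb I\{1\text{ wins}\}$.

The integral of $Y$ over an event of probability $Q$ is at least $\int_0^Q\Phi$. So the expected virtual value is at most
$$\mathbb EY+\int_0^Q(\varphi(v_1)-\Phi(s))\,ds .$$
The benchmark obtains $\mathbb E\max\{\varphi(v_1),Y\}$, which is this expression at its maximizer $Q^\star$. The difference is $\psi$. ∎

**Lemma 5 (Optimal choices from a menu).** *Let $\Gamma_i(\mathcal A,\mu)$ be the set of bid distributions generated by rules that almost surely choose a maximizer of $s_{i,b}(v)+\eta w_i(b)$ over $b\in\mathcal A$. Then $\Gamma_i(\mathcal A,\cdot)$ has nonempty convex values and a closed graph.*

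*Proof.* A rule is a measurable map from $[L,H]$ to the simplex over $\mathcal A$. The rules form a convex weak\*-compact set, on which the induced bid distribution is linear and continuous.

The expected payoff is a finite sum of weak\*-continuous linear functionals of the rule, with coefficients that are continuous in $\mu$. It is therefore jointly continuous. By Berge's theorem, the optimal rules form a nonempty convex compact set whose graph in $\mu$ is closed. The same holds for the distributions they induce. ∎
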